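# A short convergence proof for online parameter estimation from noise-free binary observations with mixing inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Jafari, Juillard and Roger for LIMBO, a recursive method that identifies a finite impulse response, up to a positive factor, from the signs of the outputs. The observations are noise-free, and the initial estimate has non-negative correlation with the true parameter. The regressors are strongly mixing, and their directions have a common positive density, or more generally have densities under which every non-empty open set keeps a probability bounded away from zero in the limit. Under these assumptions, the estimate converges almost surely for every relaxation coefficient in $(0,1)$. The proof uses one monotone sequence and one application of the definition of mixing. For identically distributed directions, it also covers the non-relaxed algorithm, from any initial unit vector.

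*Key words:* System identification; binary observations; LMS algorithm; strong mixing; almost sure convergence.

## 1 Introduction

A comparator is far cheaper to build into a device than a high-resolution converter. This has motivated methods that identify a linear system from quantized or binary outputs (Wigren, 1998; Wang et al., 2003). One of them is the least-mean-squares type recursion LIMBO, designed for the self-test of micro-electronic devices (Jafari et al., 2010, 2012). Theorem 4 of Jafari et al. (2012) states that its relaxed form converges to the true parameter, for noise-free observations, a suitable initial point, and mixing inputs that excite all directions. Convergence in the mean under measurement noise is studied by Bourgois & Juillard (2012).

The argument of Jafari et al. (2012) has three stages. It shows that the estimate moves less and less over any fixed number of steps, infers that the estimates form a Cauchy sequence, and identifies their limit by means of a family of elliptical cones. The second stage, at equations (17)–(18) of that paper, needs further justification: the unit vectors $(\cos\log k,\sin\log k)$ move less and less over any fixed number of steps, but do not converge.

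Another route is available for stationary inputs. Up to normalization, LIMBO is the relaxation method for linear inequalities of Agmon (1954) and Motzkin & Schoenberg (1954). Random iterations of this kind were shown to converge by Hermer et al. (2018) for i.i.d. data, and by Matias & Pentón Machado (2020) for stationary ergodic data. The latter is the closest general result that we know of. It covers many other iterations, but its proof relies on invariant random measures, compactness in the narrow topology, and the theorems of Poincaré and Birkhoff.

The proof in this paper needs neither these tools nor stationarity, and it dispenses with the Cauchy argument and the cones. The idea is to test the estimate against one *fixed* direction orthogonal to the true parameter. If the estimate has a markedly negative component in that direction, an input close to that direction a fixed number of steps later forces a sizeable correction. Corrections die out, whereas mixing makes such an input almost independent of the estimate. The component therefore tends to zero in probability, and monotonicity gives almost sure convergence.

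Several ingredients are borrowed. The first step of our proof is essentially the first stage of Jafari et al. (2012), and is proved again here. Comparing an estimate with a delayed copy, to decouple it from the input, is a standard device in stochastic approximation (see Kushner & Yin, 2003). Monotonicity is also used to reach almost sure convergence by Matias & Pentón Machado (2020). Our contribution is the fixed-direction test, which makes these ingredients sufficient.

Section 2 sets out the model and the assumptions. Section 3 recalls the algorithm and proves the theorem. Section 4 treats the non-relaxed case and explains, through two examples, how the original statement has to be read. Section 5 concludes.

## 2 Notations and framework

Let $\theta\in\mathbb R^L$ be the unknown impulse response, with $L\ge2$ (the case $L=1$ is trivial). Let $u_k$ be the input and $\phi_k=[u_k,\dots,u_{k-L+1}]^\top$ the regressor. Given an estimate $\hat\theta_k$ and an additive noise $b_k$, set

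$$
y_k=\theta^\top\phi_k+b_k,\qquad \hat y_k=\hat\theta_k^\top\phi_k,\qquad s_k=S(y_k),\qquad \hat s_k=S(\hat y_k),
$$

where $S(y)=1$ if $y\ge0$ and $S(y)=-1$ otherwise. Only $u_k$ and $s_k$ are observed. We normalize $\|\theta\|=1$, start from a given unit vector $\hat\theta_1$, and write

$$
v_k=\theta^\top\hat\theta_k,\qquad x_k=\phi_k/\|\phi_k\|.
$$

**Assumption 1** $v_1\ge0$.

**Assumption 2** *The regressors are almost surely non-zero and have the following two properties.*

- *Each $x_k$ has a density on the unit sphere, and for every non-empty open subset $U$ of the sphere,*
$$
\liminf_{k\to\infty}P(x_k\in U)>0. \tag{1}
$$
- *The process $(\phi_k)$ is $\alpha$-mixing (Rosenblatt, 1956). That is, there are numbers $\alpha(l)\to0$ such that*
$$
|P(A\cap B)-P(A)P(B)|\le\alpha(l) \tag{2}
$$
*for all $k,l\ge1$, $A\in\sigma(\phi_j:j\le k)$ and $B\in\sigma(\phi_j:j\ge k+l)$.*

**Remark 1** Jafari et al. (2012) assume that the density of $x_k$ is non-zero on the sphere. With one such density for all $k$, the probability in (1) is a positive constant, so (1) holds. Condition (1) also allows the density to change with time. If it were allowed to change arbitrarily, the theorem would be false (section 4.2).

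**Assumption 3** $b_k=0$.

## 3 The algorithm and its convergence

### 3.1 The recursion

For a relaxation coefficient $\mu\in(0,1]$, LIMBO is defined by

$$
\hat\theta_{k+1}=\frac1{w_k}\left(\hat\theta_k-\mu\,|s_k-\hat s_k|\,\frac{\hat y_k\phi_k}{\|\phi_k\|^2}\right),\qquad
w_k=\sqrt{1-2\mu(1-\mu)\,|s_k-\hat s_k|\,\frac{\hat y_k^2}{\|\phi_k\|^2}}. \tag{3}
$$

These are equations (9), (12) and (13) of Jafari et al. (2012). Introduce the signed direction and the size of the error,

$$
a_k=s_kx_k,\qquad e_k=\max(0,-a_k^\top\hat\theta_k).
$$

Then $e_k=0$ if $s_k=\hat s_k$, and $e_k=-s_k\hat y_k/\|\phi_k\|$ otherwise. Thus (3) reads

$$
w_k\hat\theta_{k+1}=\hat\theta_k+2\mu e_ka_k,\qquad w_k=\sqrt{1-4\mu(1-\mu)e_k^2}. \tag{4}
$$

Since $e_k\,a_k^\top\hat\theta_k=-e_k^2$, the vector $\hat\theta_k+2\mu e_ka_k$ has norm $w_k$ when $\|\hat\theta_k\|=1$. All the estimates are therefore unit vectors.

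### 3.2 Convergence of the relaxed algorithm

**Theorem 2** *Let assumptions 1, 2 and 3 hold, and let $0<\mu<1$. With probability one, the recursion (3) is well defined and $\hat\theta_k\to\theta$.*

**PROOF.** Since each $x_k$ has a density, we may discard a null event and suppose that $\theta^\top a_k=|\theta^\top x_k|>0$ for all $k$.

*Step 1: the corrections die out.* By (4), $w_k=0$ would require $e_k=1$, hence $\hat\theta_k=-a_k$ and $v_k<0$. So whenever $v_k\ge0$, we have $0<w_k\le1$ and

$$
w_kv_{k+1}=v_k+2\mu e_k\,\theta^\top a_k\ \ge\ v_k. \tag{5}
$$

By induction, the recursion is well defined and $(v_k)$ is non-decreasing in $[0,1]$. Call its limit $v_\infty$. If $v_\infty>0$, then $w_k\ge v_k/v_{k+1}\to1$, so $e_k\to0$ by (4). If $v_\infty=0$, then (5) gives $e_k=0$ for all $k$. In both cases $\hat\theta_{k+1}-\hat\theta_k=(1-w_k)\hat\theta_{k+1}+2\mu e_ka_k\to0$. In particular, for each fixed $l\ge1$,

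$$
e_{k+l}+\|\hat\theta_{k+l}-\hat\theta_k\|\xrightarrow[k\to\infty]{}0\quad\text{in probability.} \tag{6}
$$

*Step 2: test against a fixed direction.* Fix a unit vector $\psi$ orthogonal to $\theta$, and $\epsilon>0$. Consider the events

$$
A_k=\{\psi^\top\hat\theta_k<-2\epsilon\},\qquad B_k=\{\|a_k-\psi\|<\epsilon\}.
$$

The unit vectors $x$ with $\theta^\top x>0$ and $\|x-\psi\|<\epsilon$ form a non-empty open subset of the sphere, and $B_k$ occurs whenever $x_k$ lies in it. Hence $p=\liminf_kP(B_k)>0$ by (1).

On $A_k\cap B_{k+l}$,

$$
e_{k+l}\ \ge\ -a_{k+l}^\top\hat\theta_{k+l}\ \ge\ -\psi^\top\hat\theta_{k+l}-\epsilon\ >\ \epsilon-\|\hat\theta_{k+l}-\hat\theta_k\|.
$$

By (6), $P(A_k\cap B_{k+l})\to0$ for each fixed $l$. Now $A_k$ is determined by $\phi_1,\dots,\phi_{k-1}$, and $B_{k+l}$ by $\phi_{k+l}$, so (2) gives

$$
p\,\limsup_{k\to\infty}P(A_k)\ \le\ \limsup_{k\to\infty}P(A_k)P(B_{k+l})\ \le\ \alpha(l).
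$$

Letting $l\to\infty$ yields $P(A_k)\to0$. This holds for every $\epsilon$, and for $-\psi$ as well as $\psi$. Therefore $\psi^\top\hat\theta_k\to0$ in probability.

*Step 3: conclusion.* Complete $\theta$ to an orthonormal basis $\theta,\psi_2,\dots,\psi_L$. By step 2,

$$
1-v_k^2=\sum_{j=2}^L(\psi_j^\top\hat\theta_k)^2\longrightarrow0\quad\text{in probability.} \tag{7}
$$

As $v_k\to v_\infty\ge0$, it follows that $v_\infty=1$ almost surely. Hence $\|\hat\theta_k-\theta\|^2=2(1-v_k)\to0$ almost surely. ∎

## 4 Role of the assumptions

The proof of Theorem 2 does not depend on this section.

### 4.1 The non-relaxed algorithm

For $\mu=1$, each correction is a reflection. This is the modified perceptron update, which Dasgupta et al. (2009) analyse for independent data uniformly distributed on the sphere. Jafari et al. (2012) observe its convergence in simulations but leave it unproved under their assumptions. Our argument applies once (6) is obtained in another way.

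**Proposition 3** *Let assumptions 2 and 3 hold, let the $x_k$ be identically distributed, and let $\mu=1$. Then $\hat\theta_k\to\theta$ almost surely, for every initial unit vector $\hat\theta_1$.*

**PROOF.** Here $w_k=1$, so (4) gives $v_{k+1}-v_k=2e_k|\theta^\top x_k|\ge0$. Thus $v_k$ has a limit $v_\infty$, and $e_k|\theta^\top x_k|\to0$. For $\epsilon,\delta>0$,

$$
P(e_k>\epsilon)\le P\big(e_k|\theta^\top x_k|>\epsilon\delta\big)+P\big(|\theta^\top x_1|\le\delta\big).
$$

Letting $k\to\infty$ and then $\delta\to0$ shows that $e_k\to0$ in probability. Since $\|\hat\theta_{k+1}-\hat\theta_k\|=2e_k$, (6) holds. Step 2 and (7) then apply unchanged, and give $v_\infty^2=1$ almost surely.

It remains to exclude $v_\infty=-1$. If $v_1>-1$, monotonicity does so. If $v_1=-1$, then $e_1=|\theta^\top x_1|>0$ almost surely, and $v_\infty\ge v_2>-1$. ∎

### 4.2 Two examples

Take $L=2$, $\theta=[1,1]^\top/\sqrt2$, $\hat\theta_1=[1,0]^\top$ and $b_k=0$. If all the inputs $u_0,u_1,\dots$ are positive, then $s_k=\hat s_k=1$ for every $k$, and the estimate stays at $\hat\theta_1\ne\theta$. In both examples below, the $u_k$ are independent Gaussian variables of variance 1. Each $x_k$ then has a positive density, and (2) holds with $\alpha(l)=0$ for $l\ge2$.

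*The exceptional null event cannot be removed.* Let the $u_k$ have mean zero. All three assumptions hold, and the positive input sequences are sample paths along which convergence to $\theta$ fails. The word "surely" in the original statement must therefore mean "with probability one", which is also the sense in which the original proof concludes.

*Some uniformity in time is needed.* Let $u_k$ have mean $k+2$. By Chebyshev's inequality,

$$
P(u_k\le0\text{ for some }k\ge0)\le\sum_{k\ge0}\frac1{(k+2)^2}<1.
$$

With positive probability, the estimate never moves. So (1) cannot be replaced by positivity of the density at each time separately.

## 5 Conclusion

Under assumptions 1–3, the almost sure convergence of relaxed LIMBO follows from the monotonicity of $v_k$ and a test against $2(L-1)$ fixed directions. The test identifies the limit without first proving that the estimates converge, and it requires no mixing rate. For identically distributed directions, it also gives convergence without relaxation and without assumption 1. The argument provides no rate of convergence and does not cover measurement noise, under which $v_k$ need not be monotone.
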